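# One-Shot Aggregation Is Within Polylogarithmic Factors of Analog Orthogonal Access in Federated Learning With Fixed-Depth, Amplitude-Adjustable Reflecting Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air computation (AirComp) lets all $K$ devices in federated learning (FL) upload in one slot. In exchange, one receive beamformer and one configuration of the intelligent reflecting surfaces (IRSs) must serve every device, and the worst-served device sets the error. Orthogonal access needs $K$ slots but can redesign the whole link for each device. In this paper, we compare the two for arbitrary known flat channels. We assume that reflection amplitudes are adjustable and that the surfaces form a loop-free network of fixed depth $D$, where $D=1$ is the usual single-reflection model.

We prove that one joint design gives every device a $1/(K\Lambda)$ share of its individually optimal gain. Here $\Lambda=\mathcal O\big((\log^2(2NK)\log(2K))^D\big)$ for $N$ elements, regardless of the number of antennas. The factor $K$ is thus paid once, whereas paying it for the beamformer and for each layer would leave $K^{-(D+1)}$. Consequently, channel-inversion AirComp has at most $\Lambda$ times the error of uncoded orthogonal access under the same energy limits, and on some channels no factor below one is possible. This gives a closed-form long-term power allocation that minimizes the noise term of the standard optimality-gap bound within a factor $\Lambda$ in the worst case. For $D=1$, the design is computable in expected polynomial time. Two-bit phase-only surfaces suffice when every element has small enough influence, while one-bit surfaces can lose a further factor of order $K$.

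## I. Introduction

Federated learning (FL) trains a shared model by repeatedly averaging gradients computed at edge devices. Over a wireless uplink, a separate slot for each device makes the duration of a round proportional to the number of devices $K$. Over-the-air computation (AirComp) avoids this cost by letting the channel add simultaneous transmissions [2], [3]. Since the signals must arrive with equal weights, its accuracy is limited by the weakest effective channel.

Intelligent reflecting surfaces (IRSs) have been introduced to strengthen these weak links [4]–[6], and networks with several successive reflections have also been studied [7]. In particular, Zhao *et al.* [1] bounded the optimality gap of IRS-assisted FL by a weighted sum of aggregation errors. They then optimized the transmit powers, receive beamformer and IRS by block coordinate descent. Such methods seek stationary points and do not tell how accurate one shared design can be. A scaling law was obtained in [8] for line-of-sight links with phases treated as random. For general channels, a basic question remains: how much accuracy does one-shot aggregation give up, compared with serving each device with its own beamformer and IRS configuration?

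For a single block of variables, this question is a plank problem in convex geometry [9]. Without an IRS, Ball's complex plank theorem [10] provides a beamformer that gives every device a $1/K$ share of its best gain. For one IRS with everything else fixed, his theorem for symmetric bodies [11] gives a share of order $K^{-2}$. Nazarov's theorem [12] gives order $1/K$ under a Bessel-type condition on the channels. Semidefinite relaxation (SDR) bounds [13] also concern a single block.

However, the effective channel is a product of blocks. Applying [10] and [11] in turn yields a share of order $K^{-3}$ for the channel model of [1], and $K^{-(2D+1)}$ for $D$ successive reflections. Even an ideal $1/K$ rule for each block would yield only $K^{-(D+1)}$. General polynomial plank theorems [14], [15] cannot improve this exponent, because some multilinear forms attain it (Section V-B).

In this paper, we show that these losses do not multiply in a propagation network. Each reflection coefficient multiplies one scalar field that is common to all devices. When this field grows, the coefficient can shrink without changing the element's contribution to any device. All results assume known flat channels and a loop-free network of fixed depth $D$. The main contributions are as follows.

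- For adjustable amplitudes, we prove that one joint design gives every device a $1/K$ share of its best gain, up to a polylogarithmic factor that does not depend on the number of antennas. Unequal shares are also allowed. To our knowledge, this is new already for one surface and a multi-antenna receiver.
- We deduce that channel-inversion AirComp is within this factor of uncoded orthogonal access while using $K$ times fewer slots. Up to the same factor, the worst-case long-term design problem separates across devices and has a closed-form solution.
- We give a randomized algorithm that merges $K$ near-optimal single-device designs in expected polynomial time. We extend the guarantee to two-bit phase shifters when individual elements have small influence, and show that it fails for one-bit phase shifters.

Maximizing a weighted product of forms is an idea from the plank literature, notably Ortega-Moreno [16] and Glazyrin, Karasev and Polyanskii [15]. The new ingredients are the excitation and relief moves of Section IV, which control all layers together.

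Section II presents the system model. Section III states the main result and its consequences for FL. Section IV describes the algorithm, Section V gives analytical examples, and Section VI concludes the paper.

*Notation:* Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean norm, $\jmath^2=-1$, and $\log$ is the natural logarithm. Variables named $\zeta$ are independent and uniform on the unit circle. Constants in $\mathcal O(\cdot)$ may depend on $D$ only.

## II. System Model

We consider $K$ single-antenna devices, a base station (BS) with $M$ antennas, and $N$ reflecting elements in total.

### A. Federated Learning Procedure

In round $t$, device $k$ computes a stochastic gradient $\mathbf g_k^{(t)}\in\mathbb R^d$. As in the offline design of [1], a deterministic bound $\gamma^{(t)}>0$ on $\|\mathbf g_k^{(t)}\|^2$ is known. The device sends $\mathbf s_k=\sqrt{d/\gamma^{(t)}}\,\mathbf g_k^{(t)}$, whose average symbol power is at most one. The model is updated as

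$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\alpha\big(\bar{\mathbf g}^{(t)}+\boldsymbol\varepsilon^{(t)}\big),\tag{1}$$

where $\bar{\mathbf g}^{(t)}$ is the average gradient and $\boldsymbol\varepsilon^{(t)}$ is the aggregation error. We omit $t$ when discussing a single round.

### B. Channel Model

Let $\theta_n\in\mathbb C$ be the reflection coefficient of element $n$, and let $\boldsymbol\Theta=\mathrm{diag}(\boldsymbol\theta)$. The channel from device $k$ to the BS is

$$\mathbf h_k(\boldsymbol\theta)=\mathbf h_{d,k}+\mathbf G\boldsymbol\Theta(\mathbf I-\mathbf S\boldsymbol\Theta)^{-1}\mathbf h_{r,k}.\tag{2}$$

Here $\mathbf h_{d,k}\in\mathbb C^M$, $\mathbf h_{r,k}\in\mathbb C^N$ and $\mathbf G\in\mathbb C^{M\times N}$ are the device–BS, device–IRS and IRS–BS channels. The entry $S_{n,n'}$ is the channel from element $n'$ to element $n$.

**Assumption 1** (Loop-free network). The elements are partitioned into layers $\mathcal N_1,\dots,\mathcal N_D$. Writing $l(n)$ for the layer of $n$, we have $S_{n,n'}=0$ unless $l(n)<l(n')$.

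A layer may contain many physical surfaces, and paths may skip layers. For $D=1$ we have $\mathbf S=\mathbf 0$, and (2) is the channel of [1].

**Assumption 2** (Channel knowledge and hardware). The channels are known, and each $\theta_n$ may take any value with $|\theta_n|\le1$.

No distribution, rank or magnitude condition is imposed on the channels. For a receive beamformer $\mathbf m$, define the effective channel and the *dedicated gain* of device $k$ by

$$z_k=\mathbf m^{\mathrm H}\mathbf h_k(\boldsymbol\theta),\qquad \Gamma_k=\max_{\|\mathbf m\|=1,\ \|\boldsymbol\theta\|_\infty\le1}|z_k|^2.\tag{3}$$

We assume $\Gamma_k>0$, since otherwise device $k$ cannot communicate.

### C. Over-the-Air and Orthogonal Aggregation

Let $P_k$ be the power limit of device $k$ and $\sigma^2$ the variance of the complex Gaussian noise at each antenna.

In AirComp with channel inversion, all devices share one pair $(\mathbf m,\boldsymbol\theta)$ with $\|\mathbf m\|=1$. Device $k$ transmits $\sqrt\xi\,\mathbf s_k/z_k$, where $\xi=\min_kP_k|z_k|^2$. In uncoded orthogonal access, device $k$ transmits $\sqrt{P_k}\,\mathbf s_k$ in its own slot, with a pair attaining $\Gamma_k$, and the BS adds the $K$ unbiased estimates.

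In both schemes the BS obtains $\sum_k\mathbf s_k$ plus white Gaussian noise. The respective variances are

$$\mathcal E_{\rm A}=\max_k\frac{\sigma^2}{P_k|z_k|^2},\qquad \mathcal E_{\rm O}=\sum_{k=1}^K\frac{\sigma^2}{P_k\Gamma_k}.\tag{4}$$

Each device spends energy at most $dP_k$. After the BS takes the real part and rescales, $\boldsymbol\varepsilon^{(t)}$ is zero-mean Gaussian with $\mathbb E\|\boldsymbol\varepsilon^{(t)}\|^2=\gamma^{(t)}\mathcal E/(2K^2)$, where $\mathcal E$ is the relevant variance in (4).

## III. Performance Analysis and Problem Formulation

### A. Accuracy of One-Shot Aggregation

**Theorem 1** (Joint Sharing). *Under Assumptions 1 and 2, there is a number*

$$\Lambda\le C_D\big(\log^2(2NK)\,\log(2K)\big)^D,\tag{5}$$

*with $C_D$ depending only on $D$, that has the following property. For all channels and all shares $\tau_k\ge0$ with $\sum_k\tau_k=1$, there are $\mathbf m$ and $\boldsymbol\theta$ with $\|\mathbf m\|=1$ and $\|\boldsymbol\theta\|_\infty\le1/\sqrt2$ such that*

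$$|\mathbf m^{\mathrm H}\mathbf h_k(\boldsymbol\theta)|^2\ge\frac{\tau_k\Gamma_k}{\Lambda},\qquad k=1,\dots,K.\tag{6}$$

*Proof.* See Appendix A. ∎

Choosing $\tau_k$ proportional to $1/(P_k\Gamma_k)$ in (6) gives, for all power limits,

$$\mathcal E_{\rm A}\le\Lambda\,\mathcal E_{\rm O}.\tag{7}$$

Section V-A gives channels on which every design has $\mathcal E_{\rm A}\ge\mathcal E_{\rm O}$. Hence (6) and (7) are tight up to $\Lambda$.

**Remark 1.** If the power limits of AirComp are multiplied by $\Lambda$, the BS can add Gaussian noise to bring the variance up to the original $\mathcal E_{\rm O}$. The sequence (1) then has exactly the same distribution as under orthogonal access, for any loss function. The design for a round needs only that round's channels and power limits.

### B. Long-Term Design

Suppose that the loss $F$ is $L$-smooth and satisfies the Polyak–Łojasiewicz condition with constant $\mu$. Suppose also that $\bar{\mathbf g}^{(t)}$ is unbiased and $\alpha\le\min\{1/L,1/\mu\}$. For zero-mean errors, [1, Theorem 1] gives

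$$\begin{aligned}\mathbb EF(\mathbf w^{(T+1)})-F^*\le{}&(1-\mu\alpha)^T\big(F(\mathbf w^{(1)})-F^*\big)\\&+\frac{L\alpha^2}{2}\sum_{t=1}^T(1-\mu\alpha)^{T-t}\,\mathbb E\|\bar{\mathbf g}^{(t)}\|^2+\sum_{t=1}^T\omega^{(t)}\mathcal E_{\rm A}^{(t)},\end{aligned}\tag{8}$$

where $\omega^{(t)}=(1-\mu\alpha)^{T-t}L\alpha^2\gamma^{(t)}/(4K^2)$. We take $0<\mu\alpha<1$, so that these weights are positive. For a given channel sequence, minimizing the noise term of (8) is the problem

$$\begin{aligned}(\mathrm P1):\quad V_{\rm A}=\min\ &\sum_t\omega^{(t)}\mathcal E_{\rm A}^{(t)}\\ \text{s.t. }&0<P_k^{(t)}\le P_k^{\max},\quad \sum_tP_k^{(t)}\le TP_k^{\rm avg},\\&\|\mathbf m^{(t)}\|=1,\quad\|\boldsymbol\theta^{(t)}\|_\infty\le1.\end{aligned}$$

This is the offline problem of [1] over one period, with channel inversion and adjustable amplitudes. It is nonconvex and couples all devices. We compare it with

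$$(\mathrm P2):\quad V_{\rm O}=\min\ \sum_k\sum_t\frac{\omega^{(t)}\sigma^2}{P_k^{(t)}\Gamma_k^{(t)}}$$

under the same power constraints.

**Theorem 2** (Decoupled Long-Term Design). *Problem (P2) is solved by*

$$P_k^{(t)}=\min\Big\{P_k^{\max},\ \nu_k\sqrt{\omega^{(t)}/\Gamma_k^{(t)}}\Big\},\tag{9}$$

*where $\nu_k\in(0,\infty]$ is the largest value that meets the budget of device $k$. Under Assumptions 1 and 2, these powers and the designs of Theorem 1 are feasible for (P1) and have objective value at most $\Lambda V_{\rm O}$. Conversely, if $N\ge K$, then for any prescribed gains $\Gamma_k^{(t)}$ there are single-reflection channels with $V_{\rm A}\ge V_{\rm O}$.*

*Proof.* See Appendix B. ∎

For $N\ge K$, the worst-case value of (P1) with given dedicated gains therefore lies between $V_{\rm O}$ and $\Lambda V_{\rm O}$. Each device can plan its energy from its own gains alone. The later-is-better principle of [1] appears in (9) through the factor $(1-\mu\alpha)^{(T-t)/2}$.

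## IV. Proposed Algorithm for Joint Design

The algorithm takes one feasible reference design per device, with gain $\hat\Gamma_k\ge\Gamma_k/2$, and merges them by local search. It uses the parameters

$$\begin{gathered}\kappa=\frac1{2K},\qquad \tilde\tau_k=\frac{\tau_k}2+\kappa,\qquad p=\log_2(16NK),\qquad \bar s=\lceil\log_2(2K)\rceil,\\ H=2^{(D+1)(D+2)/2},\qquad R=2\cdot4^D,\qquad C=4HD(D+1),\\ \eta=\frac1{7Rp\sqrt{C\bar s}},\qquad \Lambda=16\,e^{2D+4}\,9^DH^2\eta^{-2D}.\end{gathered}\tag{10}$$

This $\Lambda$ satisfies (5), and $\sum_k\tilde\tau_k=1$. The set of step sizes is $\mathcal R=\{\sqrt{2^s\kappa}:s=0,\dots,\bar s\}$. Its largest member is at least one.

### A. Fields and Potential Function

Let $\mathbf u$ be the complex conjugate of an unnormalized beamformer, and write $z_k=\mathbf u^{\mathrm T}\mathbf h_k(\boldsymbol\theta)$. Denote the reference designs by $(\hat{\mathbf u}_k,\hat{\boldsymbol\theta}_k)$, with $\|\hat{\mathbf u}_k\|=1$.

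We call both elements and devices *nodes*, and place the devices in layer $D+1$. The *field* $y_j$ is the gain from node $j$ to the beamformer output. By (2),

$$y_j=\mathbf u^{\mathrm T}\mathbf c_j+\sum_{n:\,l(n)<l(j)}\theta_ny_nS_{n,j}.\tag{11}$$

For an element $j$, the vector $\mathbf c_j$ is the corresponding column of $\mathbf G$. For device $k$, we take $\mathbf c_k=\mathbf h_{d,k}$ and $S_{n,k}=(\mathbf h_{r,k})_n$, so that its field is $z_k$.

Write $\boldsymbol\theta_{[l]}$ for the block of coefficients in layer $l$. Each $y_j$ is linear in $\mathbf u$ and affine in each block, and it depends only on blocks with $l<l(j)$. Changing block $l$ by $\boldsymbol\delta$ changes a field $y_j$ with $l(j)>l$ by

$$\sum_{n\in\mathcal N_l}W_{n,j}\,\delta_ny_n,\tag{12}$$

where the transfer coefficient $W_{n,j}$ depends only on the blocks strictly between $l$ and $l(j)$.

The potential, defined for all $\mathbf u\in\mathbb C^M$ and $\boldsymbol\theta\in\mathbb C^N$, is

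$$J(\mathbf u,\boldsymbol\theta)=\sum_k\tilde\tau_k\log|z_k|-\|\mathbf u\|^2-\sum_n\psi(\theta_n),\qquad\psi(\theta)=|2\theta|^p.\tag{13}$$

### B. Random Moves

The family $\mathcal M$ consists of three kinds of moves from the current point $(\mathbf u,\boldsymbol\theta)$.

*1) Contraction:* Replace $\mathbf u$ by $\mathbf u/2$, or replace one block $\boldsymbol\theta_{[l]}$ by $\zeta\boldsymbol\theta_{[l]}/2$.

*2) Excitation:* This move is indexed by a device $k$, a possibly empty set of layers $I=\{l_1<\dots<l_r\}$, and $\rho\in\mathcal R$. Put $l_0=0$ and $\mathbf v=(\hat{\boldsymbol\theta}_k-\boldsymbol\theta)/2$. For $0\le i\le r$, define

$$q_j^{i}=\partial_{s_1}\cdots\partial_{s_i}\ y_j\big(\hat{\mathbf u}_k,\ \boldsymbol\theta+s_1\mathbf v_{[l_1]}+\dots+s_i\mathbf v_{[l_i]}\big),\tag{14}$$

where $\mathbf v_{[l]}$ is zero outside layer $l$. This derivative does not depend on $s_1,\dots,s_i$, and $q_j^0=y_j(\hat{\mathbf u}_k,\boldsymbol\theta)$.

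Stage $0$ replaces $\mathbf u$ by $\mathbf u+\rho\zeta_0\hat{\mathbf u}_k$. For $i=1,\dots,r$, stage $i$ acts on layer $l_i$. With $x_n=\rho\eta^{i-1}q_n^{i-1}$, it adds to $\theta_n$ the amount

$$\delta_n=\begin{cases}\eta v_n\,\zeta_i,&|x_n|>|y_n|,\\[2pt] \eta v_n\,(x_n/y_n)\,\zeta_0\zeta_1\cdots\zeta_i,&|x_n|\le|y_n|.\end{cases}\tag{15}$$

Here $y_n$ is the field at the start of the move, and $0/0=0$.

*3) Relief:* This move is indexed by $(k,I,\rho)$ and two stages $0\le i'<i\le r$. Perform stages $0,\dots,i'$ of the excitation. Given $\zeta_0,\dots,\zeta_{i'-1}$, the field of $n\in\mathcal N_{l_i}$ has the form $y_n^-+\dot y_n\zeta_{i'}$, where $y_n^-$ is its value before stage $i'$. For each such $n$ with $|\dot y_n|>3|y_n^-|$, set

$$\theta_n\leftarrow\theta_n\,\frac{y_n^-}{y_n^-+\dot y_n\zeta_{i'}}.\tag{16}$$

This at least halves $|\theta_n|$. It also keeps the product of the coefficient and the field at its value before stage $i'$.

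### C. Overall Algorithm and Computational Complexity

1. Initialize $\mathbf u=\frac1K\sum_k\zeta_{k,0}\hat{\mathbf u}_k$ and $\boldsymbol\theta_{[l]}=\frac1{4K}\sum_k\zeta_{k,l}(\hat{\boldsymbol\theta}_k)_{[l]}$.
2. If $\|\boldsymbol\theta\|_\infty\le1/\sqrt2$ and $|z_k|^2/\|\mathbf u\|^2\ge2\tau_k\hat\Gamma_k/\Lambda$ for all $k$, return $\mathbf m=\bar{\mathbf u}/\|\mathbf u\|$ and $\boldsymbol\theta$.
3. Otherwise, try a uniformly chosen move from $\mathcal M$, keep the result only if $J$ increases, and go to step 2.

**Theorem 3** (Complexity). *Under Assumptions 1 and 2, given reference designs with $\hat\Gamma_k\ge\Gamma_k/2$, the algorithm returns a design satisfying (6) after $\mathcal O(K^2\log^2(2K))$ trials in expectation. Each trial takes $\mathcal O((M+N)(N+K))$ real-arithmetic operations.*

*Proof.* See Appendix A. ∎

For $D=1$, computing $\Gamma_k$ amounts to maximizing a positive semidefinite Hermitian form over $N+1$ unit-modulus variables. SDR with randomized rounding attains $\pi/4$ of the relaxation value in expectation [17]. The reference designs, and hence the joint design, can therefore be found in expected polynomial time.

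### D. Discrete Phase Shifts

Let $A_k$ be the largest influence of one element on device $k$. That is, $A_k$ is the maximum of $|\partial z_k/\partial\theta_n|$ over $n$, $\|\mathbf m\|=1$ and $\|\boldsymbol\theta\|_\infty\le1$.

**Theorem 4** (Phase-Only Surfaces). *Let Assumption 1 hold, let the channels be known, and let $Q\ge4$. Suppose that the shares satisfy*

$$\tau_k\Gamma_k\ge32D^2\Lambda K\log(8K)\,A_k^2\qquad\text{for all }k.\tag{17}$$

*Then (6) holds with $4\Lambda$ in place of $\Lambda$ for a design in which every $\theta_n$ is a $Q$-th root of unity.*

*Proof.* See Appendix C. ∎

For example, let $D=1$, let $\mathbf G$ have rank one and equal column norms, and let each $\mathbf h_{r,k}$ have entries of equal modulus. Then $\Gamma_k\ge N^2A_k^2$. With equal shares, (17) holds once $N\ge K\sqrt{32\Lambda\log(8K)}$.

## V. Analytical Examples

The constants in (10) are large and have not been optimized, so the theorems describe scaling rather than a practical link budget. We report no simulations. The following exact examples show which features of the results are necessary.

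### A. Tightness

Let $D=1$ and $N\ge K$, with no direct links. Let the first row of $\mathbf G$ consist of ones and the other rows be zero. Set

$$(\mathbf h_{r,k})_n=\frac{\sqrt{\Gamma_k}}{N}e^{\jmath2\pi kn/N}.$$

The dedicated gains are the prescribed $\Gamma_k$, and Parseval's identity gives $\sum_k|z_k|^2/\Gamma_k\le1$ for every design. Since $|z_k|^2\ge\sigma^2/(P_k\mathcal E_{\rm A})$, we obtain

$$\mathcal E_{\rm A}\ge\mathcal E_{\rm O}\qquad\text{for all designs and powers.}\tag{18}$$

### B. Role of the Propagation Structure

Take $M=K$ and $D$ blocks of $K$ coefficients each. Consider the multilinear forms

$$z_k=u_k\prod_{l=1}^Df_k(\boldsymbol\theta_{[l]}),\qquad f_k(\boldsymbol\theta)=\frac1K\sum_{n=1}^K\theta_ne^{\jmath2\pi kn/K}.$$

Each has maximum modulus one. Since $\sum_k|u_k|^2=1$ and $\sum_k|f_k|^2\le1$, the arithmetic–geometric mean inequality gives $\min_k|z_k|^2\le K^{-(D+1)}$. Theorem 1 is therefore false for general multilinear forms. It relies on the structure (11).

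### C. Role of the Hardware

For one device, one-bit phase shifters cost only a constant factor in the asymptotic analysis of [18]. With many devices, the worst-case loss can grow with $K$.

Let $M=D=1$, $K\ge2$, $N=(K-1)b$ and $\mathbf G=(1,\dots,1)$, with no direct links. Let $\mathbf h_{r,k}$ equal $-1$ in its first $(k-1)b$ entries and $+1$ elsewhere. Then $\Gamma_k=N^2$. For $\mathbf m=1$ and $\boldsymbol\theta\in\{\pm1\}^N$, the $z_k$ are real, $z_K=-z_1$, and consecutive values differ by at most $2b$. Hence

$$\min_k|z_k|^2/\Gamma_k\le(K-1)^{-2},$$

however large $N$ is. Theorem 4 thus fails for $Q=2$.

Some restriction such as (17) is needed even for continuous phases. For $M=N=1$ and $z_k=1-e^{\jmath2\pi k/K}\theta$, we have $\Gamma_k=4$. Every $|\theta|=1$ gives $\min_k|z_k|^2\le\pi^2/K^2$, whereas $\theta=0$ gives one. Fixing all amplitudes to one, as in [1], can therefore change the order of the error.

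## VI. Conclusion

We have shown that a receive beamformer and a fixed-depth, loop-free network of amplitude-adjustable IRSs can be shared among $K$ devices at the cost of one factor of $K$, up to logarithms. For arbitrary known channels, one-shot aggregation is consequently within a polylogarithmic factor of uncoded orthogonal access with dedicated designs. The worst-case long-term design problem separates across devices to the same accuracy. We have not determined whether the logarithms can be removed, and networks with mutual coupling or other loops are not covered.

## Appendix A: Proof of Theorems 1 and 3

Call a point *stable* if $J$ is finite there and no move in $\mathcal M$ increases $J$ by more than $\kappa$ in expectation. We show that every stable point passes the test in step 2 of the algorithm.

### 1) Preliminary facts

Jensen's formula states that

$$\mathbb E\log|a+b\zeta|=\log\max\{|a|,|b|\}.\tag{19}$$

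We also use Mahler's inequality [19]. If a polynomial $Y$ has degree at most $d_a$ in $\zeta_a$, then each of its coefficients has modulus at most $2^{\sum_ad_a}\exp(\mathbb E\log|Y|)$.

Next, for $|\delta|\le1/(4p)$,

$$\mathbb E\psi(\theta+\delta\zeta)-\psi(\theta)\le11p^2|\delta|^2\big(\psi(\theta)+2^{-p}\big).\tag{20}$$

To see this, note that the Laplacian of $\psi$ is $4p^2|2\theta|^{p-2}$. A circle mean exceeds the central value by at most $|\delta|^2/4$ times the maximum of the Laplacian on the disc. The left side of (20) is thus at most $p^2|\delta|^2(|2\theta|+2|\delta|)^{p-2}$. With $a=\max\{|2\theta|,1/2\}$, the last factor is at most $(1+1/p)^pa^{p-2}\le4e\,a^p$, which proves (20).

### 2) Existence and boundedness of stable points

Since $z_k$ is linear in $\mathbf u$ and affine in each block,

$$|z_k|\le\|\mathbf u\|\max\{1,\|\boldsymbol\theta\|_\infty\}^D\sqrt{\Gamma_k}.$$

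The penalties in (13) dominate the resulting logarithms, so

$$\sup J\le\tfrac12\sum_k\tilde\tau_k\log\Gamma_k+\mathcal O(1).\tag{21}$$

Each $z_k$ is a nonzero polynomial, so $J$ is finite somewhere. Any point whose potential is within $\kappa$ of $\sup J$ is stable.

Fix a stable point, and write $\Psi(\mathcal A)=\sum_{n\in\mathcal A}\psi(\theta_n)$. Stability under halving $\mathbf u$ gives $\frac34\|\mathbf u\|^2\le\log2+\kappa$.

Contracting a block lowers each $\mathbb E\log|z_k|$ by at most $\log3$. This follows from (19) and $\max\{|a|,|b|/2\}\ge|a+b|/3$. Hence $(1-2^{-p})\Psi(\mathcal N_l)\le\log3+\kappa$. As $p\ge4$ and $\kappa\le1/2$,

$$\|\mathbf u\|^2\le2,\qquad\Psi(\mathcal N_l)\le2,\qquad\|\boldsymbol\theta\|_\infty\le2^{1/p-1}\le1/\sqrt2.\tag{22}$$

In particular, $|v_n|\le1$ in every excitation move.

### 3) Fields produced by an excitation

Fix $k$ and $I$, and put $\chi_i=\zeta_0\cdots\zeta_i$.

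**Lemma 1.** *After stage $i$, the field at any node $j$ with $l(j)>l_i$ is a polynomial $Y_j$ in $\zeta_0,\dots,\zeta_i$. Its constant coefficient is $y_j$, its coefficient of $\chi_i$ is $\rho\eta^iq_j^i$, and its degree in $\zeta_a$ is at most $i-a+1$.*

*Proof.* After stage $0$, $Y_j=y_j+\rho q_j^0\zeta_0$. Suppose that the claim holds after stage $i-1$.

The layers beyond $l_i$ have not been changed. By (12), stage $i$ adds $\sum_{n\in\mathcal N_{l_i}}W_{n,j}\delta_nY_n$ to $Y_j$, with $W_{n,j}$ evaluated at the starting point. Every added monomial contains $\zeta_i$, so the constant coefficient is unchanged. The degree in each earlier variable rises by at most one.

The coefficient of $\chi_i$ in $\delta_nY_n$ equals $\eta v_nx_n$ in both cases of (15). In the first case it comes from the term $x_n\chi_{i-1}$ of $Y_n$. In the second it comes from the constant term $y_n$, and both sides vanish if $x_n=y_n=0$. Finally, (12) and (14) give

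$$q_j^i=\sum_{n\in\mathcal N_{l_i}}W_{n,j}v_nq_n^{i-1}.$$

The coefficient of $\chi_i$ in the new $Y_j$ is therefore $\rho\eta^iq_j^i$. ∎

The partial degrees sum to at most $(D+1)(D+2)/2$. Mahler's inequality thus gives

$$\mathbb E\log|Y_j|\ge\log\big(\rho\eta^i|q_j^i|/H\big).\tag{23}$$

Moreover, $Y_j$ has at most $H$ monomials. By orthogonality and the Cauchy–Schwarz inequality, $|Y_j|^2\le H\,\mathbb E|Y_j|^2$ everywhere on the torus. If $Y_j\ne0$, it follows that $|Y_j|^2>\frac12\mathbb E|Y_j|^2$ with probability at least $1/(2H)$. Hence, whenever $q_j^i\ne0$,

$$\Pr\big(|Y_j|>\rho\eta^i|q_j^i|/2\big)\ge\frac1{2H}.\tag{24}$$

**Lemma 2.** *No excitation or relief move decreases $\mathbb E\log|z_{k'}|$ for any device $k'$.*

*Proof.* Condition on the phases drawn before a given stage. After that stage, $z_{k'}$ is affine in the new phase, and its constant term is its previous value. So (19) applies.

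The same holds for the last stage of a relief move together with (16). For each element of layer $l_i$, the product of the coefficient and the field is either $\theta_ny_n^-$ or $\theta_n(y_n^-+\dot y_n\zeta_{i'})$. The choice does not depend on $\zeta_{i'}$. Both expressions are affine in $\zeta_{i'}$ with the previous product as constant term. By (11), this property passes to all later fields. ∎

### 4) Cost of an excitation

The *cost* of a stage is the expected increase in $\|\mathbf u\|^2+\sum_n\psi(\theta_n)$ that it causes.

**Lemma 3.** *At a stable point, each stage of each excitation with step size $\rho\in\mathcal R$ has cost at most $\rho^2$.*

*Proof.* Fix $k$ and $I$. We use induction on the stage, treating all step sizes together. Stage $0$ costs exactly $\rho^2$. Let $i\ge1$, assume the claim for the earlier stages, and define

$$\mathcal A(\rho)=\{n\in\mathcal N_{l_i}:\ \rho\eta^{i-1}|q_n^{i-1}|>R|y_n|\}.$$

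We first show that these elements carry little penalty:

$$\Psi(\mathcal A(\rho))\le C\rho^2\qquad\text{for all }\rho\in\mathcal R.\tag{25}$$

For $i'<i$, let $E_{n,i'}$ be the event that $|\dot y_n|>3|y_n^-|$ at stage $i'$ of the excitation. On this event, the relief move $(k,I,\rho,i',i)$ removes at least half of $\psi(\theta_n)$. Its excitation stages cost at most $(i'+1)\rho^2$ by induction. Lemma 2 and stability imply

$$\frac12\sum_{n\in\mathcal N_{l_i}}\psi(\theta_n)\Pr(E_{n,i'})\le(i'+1)\rho^2+\kappa\le(D+1)\rho^2.\tag{26}$$

If none of $E_{n,0},\dots,E_{n,i-1}$ occurs, the modulus of the field grows by a factor at most four in each stage. After stage $i-1$ it is then at most $4^D|y_n|=R|y_n|/2$.

For $n\in\mathcal A(\rho)$, inequality (24) shows that this bound is violated with probability at least $1/(2H)$. Thus $\sum_{i'<i}\Pr(E_{n,i'})\ge1/(2H)$. Summing (26) over the at most $D$ values of $i'$ gives (25).

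We now bound the cost of stage $i$. Put $r_n=|x_n|/\max\{|x_n|,|y_n|\}$, with $0/0=0$. By (15), $|\delta_n|\le\eta r_n\le1/(4p)$. If $\rho'\in\mathcal R$ and $n\notin\mathcal A(\rho')$, then $r_n\le R\rho/\rho'$.

The sets $\mathcal A(\rho')$ increase with $\rho'$. Partition the layer into three kinds of sets:

- the set $\mathcal A(\rho)$;
- the at most $\bar s$ differences $\mathcal A(\sqrt2\rho')\setminus\mathcal A(\rho')$ with $\rho'\in\mathcal R$ and $\rho\le\rho'<\max\mathcal R$;
- the complement of $\mathcal A(\max\mathcal R)$.

Applying (25) to the first two kinds and (22) to the last gives

$$\sum_{n\in\mathcal N_{l_i}}\psi(\theta_n)r_n^2\le C\rho^2+2CR^2\bar s\rho^2+2R^2\rho^2.$$

Also, $N2^{-p}=1/(16K)\le\rho^2$. Each $\delta_n$ has a fixed modulus and a uniform phase, so (20) bounds the cost by

$$11p^2\eta^2\big(C+2CR^2\bar s+2R^2+1\big)\rho^2\le44CR^2p^2\bar s\,\eta^2\rho^2\le\rho^2,$$

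where the last step uses (10). ∎

### 5) Proof of Theorem 1

Fix a device $k$. We have $\hat{\boldsymbol\theta}_k=\boldsymbol\theta+2\mathbf v$, and $z_k$ is affine in each block. Therefore

$$z_k(\hat{\mathbf u}_k,\hat{\boldsymbol\theta}_k)=\sum_{I\subseteq\{1,\dots,D\}}2^{|I|}\,q_k^{|I|}(I),$$

where $q_k^{|I|}(I)$ is the derivative (14) at device $k$ for the set $I$. Since $\sum_I2^{|I|}=3^D$, some $I$ has $|q_k^{|I|}(I)|\ge3^{-D}\hat\Gamma_k^{1/2}$.

Choose $\rho\in\mathcal R$ with $\tilde\tau_k/2<\rho^2\le\tilde\tau_k$, and consider the full excitation $(k,I,\rho)$. By Lemma 2, no other device's logarithmic term decreases in expectation. By Lemma 3, the total cost is at most $(D+1)\rho^2$. Stability gives

$$\tilde\tau_k\big(\mathbb E\log|Y_k|-\log|z_k|\big)\le(D+1)\rho^2+\kappa\le(D+2)\tilde\tau_k.$$

Combining this with (23) and $\eta\le1$,

$$|z_k|\ge e^{-D-2}H^{-1}3^{-D}\eta^D\rho\,\hat\Gamma_k^{1/2}.$$

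Since $\rho^2\ge\tau_k/4$ and $\|\mathbf u\|^2\le2$, we conclude that

$$\frac{|z_k|^2}{\|\mathbf u\|^2}\ge\frac{2\tau_k\hat\Gamma_k}{\Lambda}\ge\frac{\tau_k\Gamma_k}{\Lambda}.$$

This holds for every $k$ at the same stable point. Together with (22), it proves Theorem 1. ∎

### 6) Proof of Theorem 3

At initialization, $\|\mathbf u\|\le1$ and $\sum_n\psi(\theta_n)\le N2^{-p}\le1$. By (19), setting the other devices' phases to zero can only lower $\mathbb E\log|z_k|$. For device $k$'s own phases, apply (19) and

$$\max\{|a|,|b|/(4K)\}\ge|a+b|/(4K+1).$$

This gives

$$\mathbb E\log|z_k|\ge\tfrac12\log\hat\Gamma_k-\log K-D\log(4K+1).$$

By (21), the initial expectation of $\sup J-J$ is $\mathcal O(\log(2K))$.

A point that fails the stopping test is not stable. Some move then has expected gain greater than $\kappa$, and rejecting losses can only increase that gain. Each trial therefore lowers the nonnegative quantity $\sup J-J$ by at least $\kappa/|\mathcal M|$ in conditional expectation.

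Since $|\mathcal M|=\mathcal O(K\log(2K))$, summing these decreases bounds the expected number of trials by $\mathcal O(K^2\log^2(2K))$. A trial needs $\mathcal O(1)$ evaluations of (11), each taking $\mathcal O((M+N)(N+K))$ operations. ∎

## Appendix B: Proof of Theorem 2

Problem (P2) is convex and separates across devices. For device $k$, let $\lambda_k\ge0$ be the multiplier of its budget. The Lagrangian is minimized in each round by

$$P_k^{(t)}=\min\Big\{P_k^{\max},\ \sqrt{\omega^{(t)}\sigma^2/(\lambda_k\Gamma_k^{(t)})}\Big\}.$$

Complementary slackness gives (9). Applying (7) in each round with these powers gives objective value at most $\Lambda V_{\rm O}$.

For the converse, use the channels of Section V-A in every round. By (18), every feasible point of (P1) has objective value at least that of (P2) at the same powers. ∎

## Appendix C: Proof of Theorem 4

We use the standard linear-algebra rounding step from discrepancy theory [20]. Let $\mathcal P$ be the convex hull of the $Q$-th roots of unity. It contains the disc of radius $\cos(\pi/Q)\ge1/\sqrt2$, so it contains every coefficient of the design in Theorem 1. Keep $\mathbf m$ fixed and round one layer at a time.

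With the other layers fixed, preserving $z_1,\dots,z_K$ imposes $2K$ real linear equations on $\boldsymbol\theta_{[l]}\in\mathcal P^{|\mathcal N_l|}$. Move to an extreme point of the resulting polytope. At most $2K$ of its coefficients are not vertices of $\mathcal P$. Otherwise, each such coefficient could move both ways along a line, and a nonzero combination of these motions would preserve all the equations.

Round each remaining coefficient independently to a random vertex with the same mean. The real part of the change in $z_k$ is a sum of at most $2K$ independent centered terms. Each term lies in an interval of length $2A_k$, and the same holds for the imaginary part.

By Hoeffding's inequality, each part exceeds $2A_k\sqrt{K\log(8K)}$ in absolute value with probability at most $1/(4K)$. With probability at least $1/2$, every $z_k$ therefore changes by at most $A_k\sqrt{8K\log(8K)}$.

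Choose such an outcome for each layer. By (17), the total change in $z_k$ is at most

$$DA_k\sqrt{8K\log(8K)}\le\tfrac12\sqrt{\tau_k\Gamma_k/\Lambda}.$$

The claim follows from (6). ∎
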